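# A Short Convergence Proof for the Adaptive Conic Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The two convergence theorems of Yang and Sun for their conic trust-region method are derived from one Taylor formula, without auxiliary lemmas. For twice continuously differentiable residuals, a bounded level set, and bounded model matrices and horizon vectors, the gradient norms are square summable. The rate is superlinear if, in addition, the iterates tend to a point with positive definite Hessian and the model matrices are eventually positive definite and satisfy the Dennis–Moré condition. As in the original proof, this local result takes the late subproblems to be solved exactly and the late model matrices to receive no Cholesky correction. Examples show that neither convention can simply be dropped.

**Key words:** nonlinear least squares, conic model, adaptive trust region, global convergence, superlinear convergence

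## 0 Introduction

Given a continuous residual map $r:\mathbb R^n\to\mathbb R^m$, the problem under study is

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2. \tag{1}$$

Norms are Euclidean for vectors and spectral for matrices. Where they exist, $J$ is the Jacobian of $r$, and

$$g=\nabla f=J^{\mathrm T}r,\qquad H=\nabla^2f=J^{\mathrm T}J+\sum_{j=1}^m r_j\nabla^2r_j. \tag{2}$$

Values at the iterate $x_k$ are written $f_k$, $g_k$, $J_k$.

Dennis, Gay and Welsch [1] approximated the sum in (2) by a secant matrix. Davidon [2] introduced conic models and collinear scalings, and Han and Sheng [3] applied them to (1). Yang and Sun [4] combined these ideas with the adaptive radius of Zhang, Zhang and Liao [5]. Their main results are global convergence [4, Theorem 2.5] and superlinear convergence [4, Theorem 2.6]. The first is obtained from two lemmas and two arguments by contradiction. The second uses a four-term expansion of the model error, a lower bound on the predicted reduction, and an estimate of the next gradient, which must then be converted into an estimate of the next error.

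We know of no other proof for this algorithm. For quadratic models with a radius proportional to the gradient norm, the shortest global analysis we know is that of Curtis, Lubberts and Robinson [6]. It keeps the initial proportionality factor in a fixed interval, bounds later factors below by induction, and counts the rejected steps. Rieussec and Bastin prove square summability of the gradients for such radii with a capped factor [7, Corollary 3.3]. They also obtain a superlinear rate after a separate study of when the constraint becomes inactive [7, Section 7]. Their models are quadratic too.

The proof below treats the conic step as the quadratic step times a scalar $\theta$, and leaves $\theta$ unexpanded in Taylor's formula. For the global theorem this gives one explicit acceptance threshold, valid at every iteration. It settles the inner loop and the convergence together, with no contradiction, no induction on the radius and no upper bound on the proportionality factor. For the local theorem the same formula gives the acceptance ratio in closed form. The model error expansion, the lower bound on the predicted reduction and the next gradient are then not needed.

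Several ingredients are classical. The passage from a threshold to a decrease of order $\|g_k\|^2$ is the backtracking argument of Armijo [8], and it also underlies [6, 7]. The error estimate for the quasi-Newton step is due to Dennis and Moré [9]. That a superlinear step passes the acceptance test is known for line searches; see Facchinei [10].

Section 1 recalls the algorithm and Section 2 proves the two theorems. Section 3 shows why the local theorem needs its conventions, and Section 4 concludes.

## 1 The Algorithm

With a symmetric matrix $B_k$ and a horizon vector $h_k$, the conic model at $x_k$ is

$$\phi_k(d)=f_k+g_k^{\mathrm T}w+\tfrac12w^{\mathrm T}B_kw,\qquad w=\frac{d}{1+h_k^{\mathrm T}d}.$$

The step is recovered from $w$ by

$$d=\theta w,\qquad \theta=\frac1{1-h_k^{\mathrm T}w}, \tag{3}$$

and the predicted and actual reductions are

$$\mathrm{pred}=-g_k^{\mathrm T}w-\tfrac12w^{\mathrm T}B_kw,\qquad \mathrm{ared}=f_k-f(x_k+\theta w). \tag{4}$$

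The subproblem is to maximize $\mathrm{pred}$ subject to $\|w\|\le\Delta$. An inexact solution is any $w$ with

$$\|w\|\le\Delta,\qquad \mathrm{pred}\ge\beta\|g_k\|\min\Big\{\Delta,\frac{\|g_k\|}{\|B_k\|}\Big\}, \tag{5}$$

where the last quotient is $+\infty$ if $B_k=0$.

The radius depends on the positive definite matrix $\bar B_k=B_k+E_k$ given by the Schnabel–Eskow modified Cholesky factorization. We use the following consequence of its a priori error bound ([11]; see also [12]): there is a constant $C$, depending only on $n$ and the tolerances of the factorization, such that

$$\|E_k\|\le C(1+\|B_k\|). \tag{6}$$

Here is Algorithm 1.4 of [4], including the safeguard of its Remark 1.6. The variable $t$ stands for the product $c^p\|\bar B_k^{-1}\|$ used there.

**Algorithm 1.1**

Step 0. Choose $x_0$, $h_0$, a symmetric $A_0$, and constants $\varepsilon\ge0$, $c,\alpha,\eta\in(0,1)$, $\beta\in(0,1]$. Put $k=0$.

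Step 1. Stop if $\|g_k\|\le\varepsilon$.

Step 2. Form $B_k=J_k^{\mathrm T}J_k+A_k+h_kg_k^{\mathrm T}+g_kh_k^{\mathrm T}$ and put $t=\|\bar B_k^{-1}\|$.

Step 3. Put $\Delta=t\|g_k\|$. If $\|h_k\|\Delta\ge1$, reduce $\Delta$ to $\alpha/\|h_k\|$.

Step 4. Find $w$ satisfying (5), and evaluate (3) and (4).

Step 5. If $\mathrm{ared}<\eta\,\mathrm{pred}$, replace $t$ by $ct$ and return to Step 3. Otherwise accept the trial: put $w_k=w$, $d_k=\theta w$ and $x_{k+1}=x_k+d_k$, generate $h_{k+1}$ and $A_{k+1}$, increase $k$ by one, and return to Step 1.

Every trial has $\|w\|\le t\|g_k\|$, $\theta>0$ and $\mathrm{pred}>0$.

**Remark 1.2** The proofs apply to any rule for generating $h_k$ and symmetric $A_k$. The rule of [4] is needed only in Section 3. Put $a=g_k^{\mathrm T}d_k$, $b=g_{k+1}^{\mathrm T}d_k$ and $D=(f_k-f_{k+1})^2-ab$. Let $\gamma=-(f_k-f_{k+1}+\sqrt D)/a$ if $D\ge0$, and $\gamma=1$ otherwise. Then $h_{k+1}=(1-\gamma)g_k/a$, and $A_{k+1}$ is the symmetric matrix nearest to $A_k$, in a weighted Frobenius norm, that satisfies

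$$A_{k+1}d_k=(2\gamma-1)g_{k+1}-\gamma^2g_k+(\gamma^2a-b)h_{k+1}-J_{k+1}^{\mathrm T}J_{k+1}d_k. \tag{7}$$

## 2 Convergence Properties

The standing hypotheses are those of [4].

**Assumption 2.1** (i) The level set $L=\{x: f(x)\le f_0\}$ is bounded, and $r$ is twice continuously differentiable on $L$, that is, on an open set containing $L$. (ii) The sequences $\{B_k\}$ and $\{h_k\}$ are bounded.

Accepted steps decrease $f$, so the iterates stay in the compact set $L$. Fix $\delta>0$ so that the compact set $\Omega=\{x:\operatorname{dist}(x,L)\le\delta\}$ lies in the open set of (i). Whenever $\|\theta w\|\le\delta$, Taylor's theorem gives a point $\xi\in\Omega$ on the segment from $x_k$ to $x_k+\theta w$ with

$$\mathrm{ared}=-\theta\,g_k^{\mathrm T}w-\tfrac12\theta^2\,w^{\mathrm T}H(\xi)w. \tag{8}$$

Both theorems come from this formula.

**Theorem 2.2** Under Assumption 2.1, every inner loop of Algorithm 1.1 is finite. For $\varepsilon=0$, the algorithm either stops at a stationary point or produces an infinite sequence with $\sum_k\|g_k\|^2<\infty$. In the latter case $\|g_k\|\to0$.

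**Proof** By compactness, Assumption 2.1(ii) and (6), one constant $K>0$ bounds $\|H\|$ on $\Omega$ and all of $\|B_k\|$, $\|\bar B_k\|$, $\|h_k\|\|g_k\|$ and $\|g_k\|/\delta$. Put

$$\tau=\frac{\alpha\beta(1-\eta)}{5K}.$$

The radius is either $t\|g_k\|$ or $\alpha/\|h_k\|\ge\tau\|g_k\|$, and also $\|g_k\|/\|B_k\|\ge\tau\|g_k\|$. So (5) gives, for every trial,

$$\mathrm{pred}\ge\beta\min\{t,\tau\}\|g_k\|^2. \tag{9}$$

Let $t\le\tau$. From $\|w\|\le t\|g_k\|$ we get $|h_k^{\mathrm T}w|\le Kt\le\frac12$. Hence $\theta\le2$, $|\theta-1|=\theta|h_k^{\mathrm T}w|\le2Kt$ and $\|\theta w\|\le2Kt\delta\le\delta$. By (4), (8) and (9),

$$\mathrm{pred}-\mathrm{ared}=(\theta-1)g_k^{\mathrm T}w+\tfrac12w^{\mathrm T}\big(\theta^2H(\xi)-B_k\big)w\le5Kt^2\|g_k\|^2\le(1-\eta)\,\mathrm{pred}.$$

Thus every trial with $t\le\tau$ is accepted.

The inner loop starts at $t=\|\bar B_k^{-1}\|\ge1/K\ge\tau$, so it ends, and it ends with $t\ge c\tau$. By (9),

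$$f_k-f_{k+1}\ge\eta\beta c\tau\|g_k\|^2. \tag{10}$$

Summing and using $f\ge0$ gives $\sum_k\|g_k\|^2\le f_0/(\eta\beta c\tau)$. ∎

We turn to the rate. The proof of Theorem 2.6 in [4] opens by identifying $\bar B_k$ with $B_k$ and by taking the exact solution of the subproblem as the trial. We make this convention explicit.

**(E)** For all large $k$, $\bar B_k=B_k$ and the first subproblem of iteration $k$ is solved exactly.

If that theorem is read as allowing every step that satisfies (5), it is false (Example 3.1). Remark 2.4 determines which inexact steps preserve the rate.

**Theorem 2.3** Let Assumption 2.1 and (E) hold, and let Algorithm 1.1 produce an infinite sequence $x_k\to x^*$ with $H_*=H(x^*)$ positive definite. Suppose that $B_k$ is positive definite for large $k$, and that $\hat w_k=-B_k^{-1}g_k$ satisfies

$$\|(B_k-H_*)\hat w_k\|=o(\|\hat w_k\|). \tag{11}$$

Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

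**Proof** Write $e=x_k-x^*$ and $w=\hat w_k$. Theorem 2.2 gives $g(x^*)=0$, so $g_k=H_*e+o(\|e\|)$. Together with (11), this yields

$$H_*(w+e)=(H_*-B_k)w+(H_*e-g_k)=o(\|w\|+\|e\|).$$

Since $H_*$ is invertible and $\|w\|\le\|w+e\|+\|e\|$, it follows that

$$\hat w_k=-e+o(\|e\|). \tag{12}$$

In particular $w\to0$ and $\theta\to1$, so $x_k+\theta w-x^*=o(\|e\|)$. It remains to see that the algorithm takes this step for large $k$.

We have $\|w\|\le\|B_k^{-1}\|\|g_k\|$, and eventually $\|h_k\|\|w\|\le\alpha$. So $w$, the unique unconstrained maximizer of $\mathrm{pred}$, is feasible for either value of the first radius. By (E) it is the first trial. Substituting $g_k=-B_kw$ in (4) and (8) gives

$$\frac{\mathrm{ared}}{\mathrm{pred}}=2\theta-\theta^2\,\frac{w^{\mathrm T}H(\xi)w}{w^{\mathrm T}B_kw}. \tag{13}$$

Both quadratic forms equal $w^{\mathrm T}H_*w+o(\|w\|^2)$, the upper one because $\xi\to x^*$ and the lower one by (11). As $H_*$ is positive definite, the ratio (13) tends to $2-1=1>\eta$. The trial is therefore accepted for large $k$. ∎

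The next two remarks are not needed for the theorems.

**Remark 2.4** Keep the hypotheses of Theorem 2.3 except (E), which was not used for (12). Since $d_k=w_k/(1-h_k^{\mathrm T}w_k)$ and $w_k=d_k/(1+h_k^{\mathrm T}d_k)$ with $h_k$ bounded, one of these vectors is $-e+o(\|e\|)$ exactly when the other is. Hence convergence is superlinear if and only if

$$w_k=\hat w_k+o(\|\hat w_k\|).$$

Moreover, trials $w=\hat w_k+o(\|\hat w_k\|)$ are eventually accepted. For such trials $\theta\to1$ and $\xi\to x^*$. By (11) and the boundedness of $B_k$, each of $-g_k^{\mathrm T}w$, $w^{\mathrm T}B_kw$ and $w^{\mathrm T}H(\xi)w$ equals $(1+o(1))w^{\mathrm T}H_*w$. So (4) and (8) give $\mathrm{ared}/\mathrm{pred}\to1$.

**Remark 2.5** For $\varepsilon>0$, inequality (10) shows that the algorithm stops after at most $f_0/(\eta\beta c\tau\varepsilon^2)$ accepted steps. Also, the bound on $h_k$ can be weakened. The proof of Theorem 2.2 uses only that $\|h_k\|\|g_k\|$ is bounded. The proof of Theorem 2.3 uses only that $\|h_k\|\|g_k\|\to0$, since (12) gives $\|\hat w_k\|=O(\|g_k\|)$.

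## 3 Examples

Take $r(u,v)=(u,\sqrt\lambda\,v)^{\mathrm T}$ with $\lambda\ge1$, so that $H=\operatorname{diag}(1,\lambda)$ and $x^*=0$. Let $h_0=0$, $A_0=0$, $\varepsilon=0$ and $\beta=\frac12$, and use the updates of Remark 1.2.

Since $f$ is a strictly convex quadratic, $f_k-f_{k+1}=-(a+b)/2$ and $b>a$. Thus $\sqrt D=(b-a)/2$ and $\gamma=1$. It follows that $h_{k+1}=0$ and that the right side of (7) vanishes. So $A_k=0$ and $B_k=H$ for all $k$. Assumption 2.1 and (11) hold, and every trial is accepted because $\mathrm{ared}=\mathrm{pred}$.

**Example 3.1** (Inexact solution.) Let $\lambda=4$, $\bar B_k=B_k$ and $x_0=(4,1)^{\mathrm T}$, so that $\Delta=\|g_k\|$. The steps $w_k=-\frac25g_k$ give

$$x_k=\big(\tfrac35\big)^k\big(4,(-1)^k\big)^{\mathrm T}.$$

They are the Cauchy steps, and they satisfy (5) because $\mathrm{pred}=\frac15\|g_k\|^2\ge\frac18\|g_k\|^2$. The convergence is only linear.

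**Example 3.2** (Correction of a positive definite matrix.) Suppose the factorization adds $E_k=\sigma I$ with a fixed $\sigma>0$, as it may when $\lambda$ is very large. Start at $x_0=(1,0)^{\mathrm T}$ and solve each subproblem exactly. On the first axis $g_k=x_k$ and $\Delta=\|x_k\|/(1+\sigma)$, so $w_k=-x_k/(1+\sigma)$. Hence $x_{k+1}=\frac{\sigma}{1+\sigma}x_k$, and the convergence is again only linear.

## 4 Conclusions

Both convergence theorems of [4] follow from formula (8). Under Assumption 2.1 it gives a uniform acceptance threshold, and hence square summability of the gradients. Under the local hypotheses of [4] and the convention (E) of its proof, it gives the exact ratio (13), which shows that the superlinear step is accepted. As in [4], the boundedness of $B_k$ and $h_k$ and condition (11) are assumed rather than derived from the updates.
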